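# Almost optimal complexity for an elliptic control problem with pointwise state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the cost of solving a linear-quadratic Neumann control problem with a pointwise upper bound on the state and no control constraints, posed on a convex polygon or polyhedron in $\mathbb R^N$. Cost is counted in exact real arithmetic. For every $\gamma>0$, the standard linear finite element discretization on a uniformly refined mesh with $n$ nodes is solved to accuracy $\varepsilon$ by a deterministic algorithm in $O(n^{1+\gamma}|\log\varepsilon|^{C})$ operations. Nothing is assumed about the active set. We then treat the continuous problem on the unit square or cube, for a desired state in $H^2$ and a bound of Hölder order $r\in(0,4]$. An adaptive version of the algorithm computes the optimal control with $L^2$-error $\varepsilon$ in $O(\varepsilon^{-2N/r-\gamma})$ operations. No deterministic algorithm based on point values of the data achieves an exponent below $2N/r$. The constants depend on $\gamma$ and are large.

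**Keywords:** optimal control, state constraints, fourth order variational inequalities, fast solvers, adaptivity, computational complexity.

## 1. Introduction

This paper asks how much work is needed to solve

$$
\text{(P)}\quad\begin{cases}\text{minimize}&\dfrac12\displaystyle\int_\Omega|y-y_d|^2\,dx+\dfrac\alpha2\int_\Omega u^2\,dx\\[1mm] \text{subject to}&-\Delta y+y=u\ \text{ in }\Omega,\qquad\partial_ny=0\ \text{ on }\partial\Omega,\\ \text{and}&y\le y_b\ \text{ in }\bar\Omega\end{cases}
$$

in dimension $N=2,3$. The multiplier of the state constraint is a measure (Casas, 1986), and this limits the accuracy of finite elements. On sufficiently regular domains, Deckelnick and Hinze (2007) and Meyer (2008) proved every order below $2-N/2$ for the control. Meyer regards this order as optimal because it matches the interpolation error. For Dirichlet conditions and smooth bounds, Casas, Mateos and Vexler (2014) obtained order one up to a logarithm; see also Brenner and Sung (2017). For a posteriori estimates we refer to Rösch and Wachsmuth (2012).

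Such results do not bound the cost, because the discrete problem is an ill-conditioned quadratic program without a maximum principle. Active set and penalty methods (Bergounioux and Kunisch, 2002; Hintermüller and Kunisch, 2006) work well in practice, but we know of no almost linear worst-case bound for them. The general theory of interior point methods gives about $\sqrt n$ Newton steps for $n$ unknowns (Nesterov and Nemirovskii, 1994). This means $n^{3/2}$ operations even if each step has linear cost. For fourth order obstacle problems there are Schwarz preconditioners for the linear subproblems (Brenner, Davis and Sung, 2018) and two-level methods whose subproblems are again variational inequalities (Park, 2024). Brenner (2020) lists both fast solvers and the optimality of adaptive methods as open problems. Nearly linear time is known for obstacle problems with a graph Laplacian (Chen, Peng and Wang, 2021), but (P) does not have that structure.

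We prove the following for every $\gamma>0$, counting operations on real numbers.

1. On a convex polygon or polyhedron with uniformly refined meshes, the finite dimensional version of (P) in Meyer (2008) can be solved to accuracy $\varepsilon$ in $O(n^{1+\gamma}|\log\varepsilon|^C)$ operations (Theorem 3).
2. On $(0,1)^N$, for $y_d\in H^2$ and $y_b$ of Hölder order $r\in(0,4]$, problem (P) itself can be solved to accuracy $\varepsilon$ in $O(\varepsilon^{-2N/r-\gamma})$ operations. This includes all refinement and optimization (Theorem 4).
3. Every deterministic algorithm that samples the data in this class needs at least $c\,\varepsilon^{-2N/r}$ values (Theorem 5).

For $r=4$, the total cost is thus almost the square root of the number of unknowns that a first order method requires. We use neither strict complementarity nor any information on the active set.

The proof has two parts. A partition of unity preserves the sign of the multiplier. This allows us to precondition the dual problem by a problem on a tree of bounded depth, in which each subtree communicates with its parent through at most $N+1$ moments. The tree problem is then solved recursively, visiting each subtree only polylogarithmically often in a weighted average.

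The first part is related to constraint decomposition (Tai, 2003), to partition of unity spaces (Melenk and Babuška, 1996), and to Whitney's description of smooth functions by local polynomials. The second rests on a discovery of Dong, Jiang, Lee, Padmanabhan and Ye (2022): a sum of convex functions of few variables each can be minimized with nearly linearly many oracle calls. We need a weighted, deterministic version with inexact calls, and we prove it in full. That proof uses the smoothing behind the entropic barrier (Bubeck and Eldan, 2019) and lazy updates, an idea that goes back to Karmarkar (1984).

Section 2 fixes the setting and Section 3 recalls known facts. Section 4 constructs and solves the tree problem. The discrete problem is treated in Section 5 and the continuous one in Section 6. Section 7 discusses the scope of the results.

## 2. Notation and assumptions

**ASSUMPTION 1** *The domain $\Omega\subset\mathbb R^N$, $N=2,3$, is a bounded convex polygon or polyhedron, $\alpha>0$ is fixed, and $y_d,y_b\in C(\bar\Omega)$.*

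We put $A=-\Delta+1$ on
$$Y=\{y\in H^2(\Omega):\partial_ny=0\},$$
and $S=A^{-1}$. The optimal control of (P) is $\bar u$.

**ASSUMPTION 2** *The meshes $\mathcal T_h$ are conforming, nested, shape regular and quasi-uniform, and arise by uniform refinement of a fixed simplicial mesh.*

Let $V_h$ be the space of continuous piecewise linear functions, $X_h$ the set of its $n$ nodes, and $I_h$ the nodal interpolation. Define $A_h:V_h\to V_h$ by $(A_hy,\phi)=(\nabla y,\nabla\phi)+(y,\phi)$, and let $S_h$ be the discrete solution operator. The discrete problem, with solution $\bar u_h$, is

$$
(\mathrm P_h)\qquad\min_{u\in V_h}\ \frac12\|S_hu-I_hy_d\|^2+\frac\alpha2\|u\|^2\quad\text{subject to}\quad S_hu\le y_b\ \text{ on }X_h .
$$

**Cost model.** An operation is an arithmetic operation, comparison, square root or integer part of real numbers, a memory access, or a point evaluation of $y_d$ or $y_b$. An algorithm may contain constants that depend on the fixed parameters.

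**Notations.** The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. Balls are closed, and a face of $\Omega$ is a closed face of dimension $N-1$. We write $\mathcal M_+(X)$ for the nonnegative finite measures on $X$, and
$$\|\mu\|_*=\sup_{0\ne\phi\in Y}\frac{\langle\mu,\phi\rangle}{\|\phi\|_{H^2(\Omega)}}.$$
Two integer parameters will occur, a depth $L$ and a ratio $K$. Generic positive constants $c,C$ may depend on $\Omega$, $\alpha$, $r$, the mesh family and $L$. They never depend on $K$, $h$ or $\varepsilon$.

## 3. Known results

**THEOREM 1** *The operator $A:Y\to L^2(\Omega)$ is an isomorphism. For $f\in L^2(\Omega)$ and $\phi\in H^2(\Omega)$,*
$$\|(S-S_h)f\|\le Ch^2\|f\|,\qquad\|\phi-I_h\phi\|+h\|\phi-I_h\phi\|_{H^1}\le Ch^2\|\phi\|_{H^2}.$$
*Multigrid solves the discrete state equation with relative energy error $\beta\le1/2$ in $Cn|\log\beta|$ operations.*

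See Grisvard (1985), Brenner and Scott (2008) and Hackbusch (1985).

We treat the duals of (P) and $(\mathrm P_h)$ together. For (P), let $W=Y$, $X=\bar\Omega$ and
$$(y,\phi)_\alpha=\alpha(Ay,A\phi)+(y,\phi).$$
For $(\mathrm P_h)$, let $W=V_h$ and $X=X_h$, and replace $A,y_d$ by $A_h,I_hy_d$. Define $G\mu\in W$ by $(G\mu,\phi)_\alpha=\langle\mu,\phi\rangle$ for all $\phi\in W$. The optimal state $\bar y$ is the $(\cdot,\cdot)_\alpha$-projection of $y_0=Gy_d$ onto $\{y\in W:y\le y_b\text{ on }X\}$. Put
$$y(\mu)=y_0-G\mu,\qquad w(\mu)=y_b-y(\mu),\qquad D(\mu)=\tfrac12\langle\mu,G\mu\rangle+\langle\mu,y_b-y_0\rangle .$$
The next lemma holds for any $y_0\in W$.

**LEMMA 1** *The functional $D$ has a minimizer $\bar\mu$ in $\mathcal M_+(X)$. It is supported in $\{\bar y=y_b\}$, and $y(\bar\mu)=\bar y$. For $\mu\in\mathcal M_+(X)$, the gap $E(\mu)=D(\mu)-D(\bar\mu)$ satisfies*
$$\tfrac12\|y(\mu)-\bar y\|_\alpha^2=\tfrac12\langle\mu-\bar\mu,G(\mu-\bar\mu)\rangle\le E(\mu)\le\langle\mu-\bar\mu,w(\mu)\rangle.\tag{1}$$
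*If $|y_b-y_0|\le C$ on $X$, then $E(0)\le C$, and $D(\mu)\le1$ implies $\mu(X)\le C$.*

*Proof.* Since $1\in W$, we have $\mu(X)^2\le C\langle\mu,G\mu\rangle$. This gives the last statement. It also gives existence, by weak-$*$ compactness and the compact embedding of $W$ in $C(X)$. The optimality conditions are $w(\bar\mu)\ge0$ and $\langle\bar\mu,w(\bar\mu)\rangle=0$, and they characterize the projection. Expanding $D$ at $\bar\mu$ and at $\mu$ yields (1). ∎

We also need part of Theorem 5.14 of Lovász and Vempala (2007).

**THEOREM 2** *A log-concave probability density on $\mathbb R^d$ with mean zero and identity covariance is bounded above by a constant, and bounded below on $B(0,1/9)$ by a positive constant. Both constants depend only on $d$.*

## 4. Auxiliary results

**LEMMA 2** *For both problems and every signed measure $\mu$ on $X$,*
$$c\|\mu\|_*^2\le\langle\mu,G\mu\rangle\le C\|\mu\|_*^2 .\tag{2}$$
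*Moreover, $\|y\|_{L^\infty}\le C\|y\|_\alpha$ on $W$.*

*Proof.* For (P) this follows from Theorem 1. For $(\mathrm P_h)$ we show that $Y$ and $V_h$ realize the same nodal values with comparable norms. If $\phi\in Y$, an inverse estimate gives
$$\|A_hI_h\phi\|\le\|A\phi\|+Ch^{-1}\|\phi-I_h\phi\|_{H^1}\le C\|\phi\|_{H^2}.$$

Conversely, let $\phi_h\in V_h$, $\phi=SA_h\phi_h$ and $e=\phi_h-I_h\phi$. Then $\|e\|\le Ch^2\|A_h\phi_h\|$. A node $x$ has distance at least $ch$ from the other nodes and from the faces not containing it, because its hat function vanishes there. Hence a smooth radial bump $\beta_x$ of height one and radius $ch/2$ belongs to $Y$. The function $\phi+\sum_xe(x)\beta_x$ agrees with $\phi_h$ on $X_h$, and its $H^2$-norm is at most $C\|A_h\phi_h\|$. ∎

### 4.1. A tree of patches

Let $H>0$ be small and take a grid of cubes of diameter $H$. In each cube that meets $\bar\Omega$, choose a point $x\in\bar\Omega$ and put $R=H$. If $B(x,4R)$ meets a face not containing $x$, move $x$ to the nearest common point of all faces that meet this ball. For small $H$ such a point exists within distance $CR$. Replace $R$ by $(C+1)R$ and repeat. Each move leads to a boundary stratum of lower dimension, so there are at most $N$ moves.

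We obtain balls $B(x_i,R_i)$ covering $\bar\Omega$, with $H\le R_i\le CH$, such that every face meeting $B(x_i,4R_i)$ contains $x_i$. Each ball is found in $C$ operations. The patches
$$\omega_i=\bar\Omega\cap B(x_i,2R_i),\qquad\omega_i^*=\bar\Omega\cap B(x_i,4R_i)$$
have bounded overlap and finitely many shapes up to similarity.

Divide the functions $(1-|x-x_i|^2/(4R_i^2))_+^3$ by their sum. This gives a partition of unity $\theta_i\in Y$ with $\operatorname{supp}\theta_i\subset\omega_i$ and $|\nabla^k\theta_i|\le CH^{-k}$ for $k\le2$.

Let $\mathcal P_i$ be the space of affine functions whose normal derivative vanishes on the faces through $x_i$. Then $\theta_i\mathcal P_i\subset Y$. For affine $P$ put
$$|P|_i^2=P(x_i)^2+H^2|\nabla P|^2.$$
Among $H^2$-functions with these boundary conditions, $\mathcal P_i$ is the kernel of the seminorm $|\cdot|_{H^2(\omega_i^*)}$. By compactness and scaling, each $\phi\in Y$ therefore has an approximation $P_i\phi\in\mathcal P_i$ with
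$$\|\phi-P_i\phi\|_{L^\infty(\omega_i^*)}\le CH^{2-N/2}\|\phi\|_{H^2(\omega_i^*)}.\tag{3}$$

We use this construction for $H_j=K^{-j}$, $j=1,\dots,L$, where $K$ is a sufficiently large power of two. The root of the tree has level $0$ and carries $\omega=\omega^*=\bar\Omega$, $\theta=1$ and $\mathcal P=\{0\}$. Estimate (3) holds for it too.

A vertex $v$ of level $j$ is either a leaf or has one child for *each* patch of level $j+1$ that meets $\omega_v$. The root is not a leaf, and all vertices of level $L$ are leaves. Different vertices may carry the same patch. We write $H_v=H_j$ and denote children of $v$ by $v',v''$.

For large $K$ we have $\omega_{v'}^*\subset\omega_v^*$, and consequently $\mathcal P_v\subset\mathcal P_{v'}$. A vertex has at most $CK^N$ children. Since the depth is bounded, each point lies in $\omega_v^*$ for at most $C$ vertices.

Let $\Theta_v$ be the product of the functions $\theta$ along the path from the root to $v$. Then
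$$\Theta_v\in Y,\qquad\operatorname{supp}\Theta_v\subset\omega_v,\qquad|\nabla^k\Theta_v|\le CH_v^{-k}\ \ (k\le2),\qquad\sum_{v'}\Theta_{v'}=\Theta_v .$$

For an inner vertex $v$ of level $j$ and $\chi=(\chi_{v'})\in\prod_{v'}\mathcal P_{v'}$, define
$$q_v(\chi)=H_{j+1}^{N-4}\Big(\sum_{\omega_{v'}\cap\omega_{v''}\ne\emptyset}|\chi_{v'}-\chi_{v''}|_{v'}^2+K^{-4}\sum_{v'}|\chi_{v'}|_{v'}^2\Big).$$
Suppose that each leaf carries a signed measure $\xi_v$ on $\omega_v$. For inner vertices put $\xi_v=\sum_{v'}\xi_{v'}$, and let $\xi$ be the measure at the root. Set
$$\mathcal N^2=\sum_{v\text{ inner}}\ \sup_{\chi\ne0}\frac{\big(\sum_{v'}\langle\xi_{v'},\chi_{v'}\rangle\big)^2}{q_v(\chi)}+\sum_{v\text{ leaf}}H_v^{4-N}\langle\xi_v,1\rangle^2 .\tag{4}$$

**LEMMA 3** (a) *For every such family,*
$$\|\xi\|_*^2\le C\mathcal N^2+C\sum_{v\text{ leaf}}H_v^{4-N}|\xi_v|(\omega_v)^2.$$
(b) *If $\xi_v=\Theta_v\xi$ on all leaves, then $\mathcal N\le C\|\xi\|_*$.*

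*Proof.* (a) For $\phi\in Y$ put $\chi_{v'}=P_{v'}\phi-P_v\phi\in\mathcal P_{v'}$. Telescoping gives
$$\langle\xi,\phi\rangle=\sum_{v\text{ inner}}\sum_{v'}\langle\xi_{v'},\chi_{v'}\rangle+\sum_{v\text{ leaf}}\langle\xi_v,\phi-P_v\phi\rangle .$$
If $z\in\omega_{v'}\cap\omega_{v''}$, both enlarged patches contain $\bar\Omega\cap B(z,H_{j+1})$. So (3) implies
$$|\chi_{v'}-\chi_{v''}|_{v'}^2\le CH_{j+1}^{4-N}\|\phi\|^2_{H^2(\omega_{v'}^*\cup\omega_{v''}^*)},\qquad|\chi_{v'}|_{v'}^2\le CH_j^{4-N}\|\phi\|_{H^2(\omega_v^*)}^2 .$$
Summing over the at most $CK^N$ children gives $q_v(\chi)\le C\|\phi\|^2_{H^2(\omega_v^*)}$. The claim follows from (3) on the leaves, the Cauchy–Schwarz inequality and bounded overlap.

(b) Now $\xi_v=\Theta_v\xi$ for all vertices. Given an inner vertex $v$ and $\chi$, let $g_v=\sum_{v'}\theta_{v'}\chi_{v'}$. On $\omega_v\cap\omega_{v'}$ we have
$$g_v-\chi_{v'}=\sum_{v''}\theta_{v''}(\chi_{v''}-\chi_{v'}).$$
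Hence $|g_v|^2_{H^2(\omega_v)}+H_v^{-4}\|g_v\|^2_{L^2(\omega_v)}\le Cq_v(\chi)$. By interpolation, the same bound holds for $H_v^{-2}\|\nabla g_v\|_{L^2(\omega_v)}^2$. Thus $\Theta_vg_v\in Y$ and $\|\Theta_vg_v\|_{H^2}^2\le Cq_v(\chi)$. For a leaf and a number $g_v$, we have $\|\Theta_vg_v\|^2_{H^2}\le CH_v^{N-4}g_v^2$.

With $\phi=\sum_v\Theta_vg_v$, bounded overlap yields
$$\sum_{v\text{ inner}}\sum_{v'}\langle\xi_{v'},\chi_{v'}\rangle+\sum_{v\text{ leaf}}g_v\langle\xi_v,1\rangle=\langle\xi,\phi\rangle\le C\|\xi\|_*\Big(\sum_{v\text{ inner}}q_v(\chi)+\sum_{v\text{ leaf}}H_v^{N-4}g_v^2\Big)^{1/2}.$$
Taking the supremum proves (b). ∎

### 4.2. Sums of convex functions of few variables

Let $V:\mathbb R^d\to[0,\infty)$, $d\le4$, be convex and coercive with minimum zero. We call $V$ *$b$-round* in the affine coordinates $z=z^0+Tx$ if
$$V\le b\quad\text{for }|x|\le1/b,\qquad V\ge|x|/b-b\quad\text{for all }x .$$
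The coordinates are a *$\kappa$-frame* for $V$ if, in them, the probability density proportional to $e^{-V}$ has a mean of length at most $\kappa$ and a covariance between $I/2$ and $2I$.

**LEMMA 4** (a) *There is an absolute constant $a\ge1$ such that $V$ is $a$-round in every $\kappa$-frame with $\kappa\le1/30$.*

(b) *From coordinates in which $V$ is $b$-round, a $\kappa$-frame can be computed with $C(b,\kappa)$ operations and values of $V$ at points with $|x|\le C(b,\kappa)$. The values are needed only up to a common additive constant and errors of size $c(b,\kappa)$.*

*Proof.* (a) By Theorem 2, $V\le a_0$ on a fixed ball around $0$, and the convex set $\{V\le a_0+1\}$ has bounded volume. Since this set contains the ball, it has bounded diameter. Convexity gives linear growth outside it.

(b) The function $e^{-V}$ is at most one, has convex superlevel sets, and has uniform exponential tails. In a fixed box, the boundary of a convex set meets $O(\beta^{1-d})$ cells of a lattice of width $\beta$. Integrating over the levels, we see that Riemann sums on a fixed, sufficiently large and fine lattice approximate all moments of order at most two to any prescribed accuracy. This is uniform in $V$. Roundness bounds the mass and the covariance from above and below. Take the computed mean for $z^0$ and a Cholesky factor of the computed covariance for $T$. Sufficiently small errors in the values do not affect the conclusion. ∎

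A *call* of a convex function $f$ at $z$ with accuracy $\beta$ returns an affine function $\ell\le f$ with $\ell(z)\ge f(z)-\beta$.

**LEMMA 5** *Let $B\ge1$ and $0<\rho\le1$. For $i=1,\dots,M$, let $f_i:\mathbb R^{d_i}\to\mathbb R$ be convex, with $d_i\le4$ and $0\le f_i(z)\le B(1+|z|^2)$. Let $q$ be a given quadratic form on the product space with $q(z)\ge|z|^2/B$. For weights $n_i\ge1$ put $\bar n=\sum n_i$ and $\Lambda=\log(3B\bar n/\rho)$.*

*Using calls of the $f_i$, one can compute a point $z$ and, for each $i$, a convex combination $\bar\ell_i$ of at most $C$ returned functions, such that*
$$\tfrac12q(z)+\sum_if_i(z_i)\le\min_{z'}\Big\{\tfrac12q(z')+\sum_i\bar\ell_i(z_i')\Big\}+\rho .\tag{5}$$
*If $f_i$ is called $k_i$ times, then $\sum n_ik_i\le C\bar n\Lambda^2$. All calls are made at points of length at most $e^{C\Lambda}$ and with $\beta\ge e^{-C\Lambda}$. The remaining work is at most $CM^3\bar n\Lambda^2$. The constants are absolute.*

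*Proof. Step 1: duality and smoothing.* Put $F_i=f_i+|\cdot|^2/(4B)$, and let $Q$ be the positive definite matrix of $q-|\cdot|^2/(2B)$. A call of $f_i$ gives a call of $F_i$ by adding a tangent of the quadratic term. With $F_i^*$ the convex conjugate, define
$$\mathcal J(z)=\tfrac12z\cdot Qz+\sum F_i(z_i),\qquad\mathcal F(s)=\tfrac12s\cdot Q^{-1}s+\sum F_i^*(s_i).$$
The left side of (5) is $\mathcal J(z)$. For all $z,s$,
$$\mathcal J(z)+\mathcal F(s)\ge0,\qquad\mathcal F(0)\le0,\qquad\mathcal F(s)\ge|s|^2/(8B)-2BM .\tag{6}$$

The algorithm runs through the stages $\tau=B,B/2,\dots$, and ends with the first stage for which $\tau\le c_0\rho/\bar n$. Here $c_0$ is a small absolute constant. There are at most $C\Lambda$ stages. In a stage put $t_i=\tau n_i$ and
$$V_{i,s_i}(z)=\frac{F_i(z)-s_i\cdot z+F_i^*(s_i)}{t_i},\qquad Z_i(s_i)=t_i\log\int e^{(s_i\cdot z-F_i(z))/t_i}\,dz .$$
Thus $Z_i-F_i^*=t_i\log\int e^{-V_{i,s_i}}$.

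The function $t_iV_{i,s_i}$ is strongly convex with modulus $1/(2B)$. Its minimizer has length at most $CB(1+|s_i|)$. On the unit ball around the minimizer, its Lipschitz constant is bounded by a polynomial in $B$ and $|s_i|$. These facts give
$$-Ct_i\big(\Lambda+\log(1+|s_i|)\big)\le Z_i(s_i)-F_i^*(s_i)\le Ct_i\Lambda .\tag{7}$$

*Step 2: local models.* For each $i$ we store a centre $\sigma_i$ and a $\kappa$-frame $(z_i^0,T_i)$ for $V_{i,\sigma_i}$. Write
$$\eta_i=T_i^{\top}(s_i-\sigma_i)/t_i.$$
In this frame, $V_{i,s_i}=V_{i,\sigma_i}-\eta_i\cdot x+\text{const}$. If $|\eta_i|\le1/(2a)$, then $V_{i,s_i}$ is therefore $3a$-round. Taylor expansion of $e^{\eta_i\cdot x}$ and the exponential tail bound also give
$$Z_i(s_i)\le Z_i(\sigma_i)+z_i^0\cdot(s_i-\sigma_i)+t_i\big(\kappa|\eta_i|+C_1|\eta_i|^2\big),$$
where $C_1$ depends only on $a$. Fix
$$\Gamma=C_1+2,\qquad b=6a,\qquad\kappa=\min\{1/30,\,1/(2\Gamma b)\}.$$
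The quadratic model
$$U_i(s_i)=Z_i(\sigma_i)+z_i^0\cdot(s_i-\sigma_i)+\Gamma t_i|\eta_i|^2$$
then satisfies
$$U_i\ge Z_i-t_i\quad\text{if }|\eta_i|\le\kappa,\qquad U_i\ge Z_i+\kappa^2t_i\quad\text{if }|\eta_i|=\kappa .\tag{8}$$
The number $Z_i(\sigma_i)$ is used only in the analysis.

To *recentre* block $i$ means to put $\sigma_i=s_i$ and compute a new frame. If $|\eta_i|\le\kappa$, Lemma 4 does this with $C$ calls of accuracy $ct_i$. The same is true if $t_i$ is halved at the same time, because twice a $3a$-round function is $b$-round.

We start with $s=0$ and $\tau=B$. To find the first frames, consider $W_k=F_i/t_i+2^{-k}|\cdot|^2$. We have
$$|z|^2\le W_0(z)\le2+3|z|^2,\qquad0\le\min W_k\le2,\qquad W_{k+1}\le W_k\le2W_{k+1}.$$
After subtraction of the minima, $W_0$ is $b$-round in the standard coordinates, and $W_{k+1}$ is $b$-round in a frame for $W_k$. Once $2^{-k}\le1/(4Bt_i)$, the same holds with $F_i/t_i$ in place of $W_{k+1}$. So $C\Lambda$ applications of Lemma 4 suffice.

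*Step 3: one stage.* All blocks are recentred at the beginning of a stage. Compute the minimizer of
$$U(s)=\tfrac12s\cdot Q^{-1}s+\sum U_i(s_i),$$
and move $s$ towards it along a straight line. If some $|\eta_i|$ reaches $\kappa$ before the minimizer is reached, stop, recentre those blocks, and repeat with the new model. Otherwise the stage ends at the minimizer. Each move costs $CM^3$ operations.

Suppose that the stage begins with
$$\mathcal F(s)\le\min\mathcal F+2b\tau\bar n .\tag{9}$$
By (6), this holds in the first stage. By (7), initially $U(s)\le\min\mathcal F+C\tau\bar n\Lambda$. Moves do not increase $U(s)$. By (8), recentring block $i$ after a move decreases it by at least $\kappa^2\tau n_i$. Throughout the stage,
$$U(s)\ge\mathcal F(s)-C\tau\bar n\big(\Lambda+\log(1+|s|)\big).$$
Together with (6), this first gives $|s|\le e^{C\Lambda}$, and then $U(s)\ge\min\mathcal F-C\tau\bar n\Lambda$. Hence the stage ends, and the weights of its recentrings add up to at most $C\bar n\Lambda$.

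At the end put $z=-Q^{-1}s$. Stationarity gives $z_i=z_i^0+2\Gamma T_i\eta_i$. Since $2\Gamma|\eta_i|\le1/b$, roundness implies $V_{i,s_i}(z_i)\le b$. Therefore
$$\mathcal J(z)+\mathcal F(s)=\sum t_iV_{i,s_i}(z_i)\le b\tau\bar n .\tag{10}$$
By (6), this proves (9) for the next stage.

The bounds on the number of calls and operations follow. Roundness and strong convexity show that $\|T_i\|$, and the distance of $z_i^0$ from the corresponding minimizer, are at most $C\sqrt{Bt_i}$. This bounds the points at which calls are made.

*Step 4: the convex combinations.* After the last stage fix $i$, and work in its frame, where $V=V_{i,s_i}$ is $b$-round. Let $R=b(2b+3)$. Call $F_i$ with accuracy $t_i$ at the points of $(4b)^{-1}\mathbb Z^{d_i}$ with $|x|\le R+1$. Let $\check F$ be the maximum of the returned functions, and define $\check V$ like $V$ with $\check F(z)$ in place of $F_i(z)$. Then $\check V\le V$ everywhere and $\check V\ge V-1$ at these lattice points.

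We claim that $\check V\ge-C$. For $|x|\le2R$ this follows by convexity from $\check V(0)\ge-1$ and $\check V\le b$ on $B(0,1/b)$. If $|x|>2R$, the convex hull of $x$ and $B(0,1/b)$ contains the ball of radius $1/(2b)$ around $Rx/|x|$. That ball contains one of our lattice points, where $\check V\ge(R-1)/b-b-1>b$. Convexity forces $\check V(x)>b$.

By linear programming duality, some convex combination $\tilde\ell_i$ of the returned functions thus satisfies
$$\tilde\ell_i(z')\ge s_i\cdot z'-F_i^*(s_i)-Ct_i\quad\text{for all }z'.$$
It is found from a linear program of bounded size. By (10),
$$\min_{z'}\Big\{\tfrac12z'\cdot Qz'+\sum\tilde\ell_i(z'_i)\Big\}\ge-\mathcal F(s)-C\tau\bar n\ge\mathcal J(z)-C\tau\bar n .$$
Let $\bar\ell_i$ be the same combination of the minorants of $f_i$. Then $\tilde\ell_i\le\bar\ell_i+|\cdot|^2/(4B)$, and (5) follows if $c_0$ is small enough. ∎

### 4.3. The tree problem

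Let $\mu\in\mathcal M_+(X)$ have mass at most $C$. For each leaf put $\mu_v=\Theta_v\mu$ and $m_v=\mu_v(X)$, and let a continuous function $w_v$ with $|w_v|\le C$ be given on $X\cap\omega_v$. For families $\nu=(\nu_v)$ with $\nu_v\in\mathcal M_+(X\cap\omega_v)$, put $\xi_v=\nu_v-\mu_v$. The tree problem is to minimize
$$\Phi(\nu)=\sum_{v\text{ leaf}}\langle\xi_v,w_v\rangle+\tfrac12\mathcal N^2 .\tag{11}$$

**LEMMA 6** *Let the tree have $n_T$ leaves. Suppose that $\langle\mu_v,w_v\rangle$ and the affine moments of $\mu_v$ are known on the leaves. Suppose also that, for affine $P$ and $0<\beta\le1$, a point maximizing $P-w_v$ over a nonempty $X\cap\omega_v$ up to the error $\beta$ can be found in $C\log((2+|P|_v)/\beta)$ operations.*

*Then, for $0<\rho\le1$, a family with $\Phi(\nu)\le\inf\Phi+\rho$ and at most $C$ atoms per leaf can be computed in $CK^{3N}n_T\log^C(K/\rho)$ operations.*

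*Proof.* Let $\Phi_v$ be the sum of the terms of (11) that belong to $v$ and its descendants. For $P\in\mathcal P_v$ define
$$\ell_{v,\nu}(P)=\langle\xi_v,P\rangle-\Phi_v(\nu),\qquad\psi_v(P)=\sup_\nu\ell_{v,\nu}(P).$$
The expression $\ell_{v,\nu}(P)$ is affine in $P$ and concave in $\nu$. The function $\psi_v$ is convex, and the choice $\xi=0$ on all leaves shows that $\psi_v\ge0$. We implement calls of $\psi_v$ that return a family $\nu$ together with $\ell_{v,\nu}$. A call at the root with $P=0$ then proves the lemma.

At a leaf, the best measure of given mass is concentrated at a maximizer $x$ of $P-w_v$. The best mass is
$$\big(m_v+H_v^{N-4}(P-w_v)(x)\big)_+.$$
An error $\beta$ in the maximization causes an error of at most $CH_v^{N-4}(1+|P|_v)\beta$ in the value. If $X\cap\omega_v$ is empty, then $\nu_v=0$. In both cases $\psi_v(P)\le K^C(1+|P|_v^2)$.

At an inner vertex, (4) gives
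$$\ell_{v,\nu}(P)=\min_\chi\Big\{\tfrac12q_v(\chi)+\sum_{v'}\ell_{v',\nu}(P+\chi_{v'})\Big\}.\tag{12}$$
Consequently, for every $\chi$,
$$\psi_v(P)\le\tfrac12q_v(\chi)+\sum_{v'}\psi_{v'}(P+\chi_{v'}).\tag{13}$$
Taking $\chi=0$ extends the quadratic growth bound to all vertices.

Apply Lemma 5 to $q_v$ and $f_{v'}=\psi_{v'}(P+\cdot)$. Use the norms $|\cdot|_{v'}$, and let the weight $n_{v'}$ be the number of leaves in the subtree of $v'$. Combine the returned families with the coefficients of $\bar\ell_{v'}$. By concavity, the resulting family satisfies $\ell_{v',\nu}(P+\cdot)\ge\bar\ell_{v'}$. Now (12), (5) and (13) show that $\ell_{v,\nu}(P)$ is within the requested accuracy of $\psi_v(P)$. The number of atoms per leaf grows by a bounded factor at each level.

The parameter $\Lambda$ of Lemma 5 also grows by at most a bounded factor per level. So it is at most $\Lambda_0=C\log(K/\rho)$ in every call. Let $n_v\pi_j$ bound the cost of a call at a vertex $v$ of level $j$. Forming $\nu$ and evaluating $\ell_{v,\nu}$ costs at most $CK^{3N}n_v$. The weighted estimate of Lemma 5 therefore allows the choice
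$$\pi_L=C\Lambda_0,\qquad\pi_j=C\Lambda_0^2\,(\pi_{j+1}+K^{3N}).$$
Hence $\pi_0\le CK^{3N}\Lambda_0^{2L+1}$. ∎

The factor $K^{3N}$ occurs only once, whatever the depth. This is why the exponent can be brought arbitrarily close to one.

## 5. Complexity analysis of the discrete problem

Let $\mathrm{osc}$ be the sum of $H_v^{4-N}m_v^2$ over those leaves for which $X\cap\omega_v$ contains more than one point.

**LEMMA 7** *Suppose that $|y_b-y_0|\le C$ on $X$, $D(\mu)\le1$ and $0<\rho\le1$. Let*
$$\mathrm{osc}\le C\rho,\qquad|w_v-w(\mu)|\le C\rho\ \text{ on }X\cap\omega_v,\qquad\Phi(\nu)\le\inf\Phi+\rho .$$
*There is a constant $\vartheta\in(0,1]$ such that $\mu^+=(1-\vartheta)\mu+\vartheta\sum_v\nu_v$ satisfies*
$$E(\mu^+)\le(1-c)E(\mu)+C\rho .\tag{14}$$

*Proof.* The masses of $\mu$ and $\bar\mu$ are bounded by Lemma 1. For $0<s\le1$, insert the family $\Theta_v((1-s)\mu+s\bar\mu)$ into (11). Lemma 3(b), (1) and (2) give
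$$\inf\Phi\le-sE(\mu)+Cs^2E(\mu)+C\rho.$$
With a small fixed $s$ we obtain
$$\Phi(\nu)\le-cE(\mu)+C\rho .\tag{15}$$

For the computed family, the nonnegativity of $\nu_v$ and $\mu_v$ implies
$$|\xi_v|(X)\le\langle\xi_v,1\rangle+2m_v.$$
If $X\cap\omega_v$ has at most one point, then even $|\xi_v|(X)=|\langle\xi_v,1\rangle|$. Using Lemma 3(a) for the first estimate, we find
$$\|\xi\|_*^2\le C(\mathcal N^2+\mathrm{osc}),\qquad\sum_{v\text{ leaf}}|\xi_v|(X)\le C(1+\|\xi\|_*).$$
Since $\mu^+=\mu+\vartheta\xi$, it follows that
$$
\begin{aligned}
D(\mu^+)-D(\mu)&\le\vartheta\sum\langle\xi_v,w_v\rangle+C\vartheta\rho(1+\|\xi\|_*)+C\vartheta^2\|\xi\|_*^2\\
&\le\vartheta\sum\langle\xi_v,w_v\rangle+C_2\vartheta^2\mathcal N^2+C\rho .
\end{aligned}
$$
If $C_2\vartheta\le1/2$, the right side is at most $\vartheta\Phi(\nu)+C\rho$. Now use (15). ∎

We start this iteration at $\mu=0$. The tree may change from step to step. For small $\rho$, (14) preserves the inequality $E(\mu)\le E(0)+1$, which is $D(\mu)\le1$. The masses and the functions $w(\mu)$ therefore stay bounded. After $C|\log\rho|$ steps, (1) gives
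$$\|y(\mu)-\bar y\|_\alpha\le C\sqrt\rho .\tag{16}$$

**THEOREM 3** *Let Assumptions 1 and 2 hold and let $\gamma>0$. There are a constant $C_\gamma$ and a deterministic algorithm with the following property. For every $h$, every $0<\varepsilon\le1/3$, and all data with $\|I_hy_d\|\le1$ and $|y_b|\le1$ on $X_h$, it computes a control $u\in V_h$ that is feasible for $(\mathrm P_h)$ and satisfies $\|u-\bar u_h\|\le\varepsilon$. The number of operations is at most*
$$C_\gamma\,n^{1+\gamma}\,|\log\varepsilon|^{C_\gamma}.$$

*Proof.* It suffices to reach the error $C\varepsilon$ for small $\varepsilon$. Put $\rho=\varepsilon^2$ and fix $L>3/\gamma$. Choose $K$ of order $h^{-1/L}$, so large that a patch of level $L$ contains at most one node. Use the tree whose leaves all have level $L$. It has at most $Cn$ leaves, and $\mathrm{osc}=0$. The maximization on a leaf is trivial. Lemma 2 bounds $y_0$.

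The control $u(\mu)=A_hy(\mu)$ solves
$$(\alpha+S_h^2)\,u(\mu)=S_h(I_hy_d-\mu).$$
The operator on the left has its spectrum in $[\alpha,\alpha+1]$. Richardson iteration with inner multigrid solves therefore gives $u(\mu)$ and $y(\mu)=S_hu(\mu)$ with nodal error $\rho$ in $Cn\log^C(n/\rho)$ operations. This provides the $w_v$.

By Lemma 6, one step costs $CK^{3N}n\log^C(n/\rho)$, and $K^{3N}\le Cn^{3/L}$. By (16), after $C|\log\rho|$ steps we have a control within $C\varepsilon$ of $\bar u_h$. By Lemma 2, its state exceeds the bound by at most $C\varepsilon$. As in Lemma 6 of Meyer (2008), subtracting this constant from the control restores feasibility, since $S_h1=1$. ∎

## 6. The continuous problem

For $0<r\le4$ write $r=k+\beta$ with an integer $k$ and $0<\beta\le1$. We consider the data class
$$\mathcal C_r=\{(y_d,y_b):\ \|y_d\|_{H^2(\Omega)}\le1,\ \|y_b\|_{C^{k,\beta}(\bar\Omega)}\le1\}.$$
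The case $r=2$ corresponds to the data in Section 7 of Meyer (2008).

### 6.1. Upper bound

Let $\Omega=(0,1)^N$, $L\ge4$, and let $\varepsilon$ be small. Put
$$\rho=\varepsilon^2,\qquad H_*=\rho^{1/r},\qquad n=H_*^{-N}=\varepsilon^{-2N/r},\qquad\Lambda=|\log\varepsilon|,\qquad p=\max\{4,2/r\}.$$
Let $K$ be the smallest power of two with $K^L\ge\varepsilon^{-p}$.

We first replace $y_d\,dx$ by the atomic measure $\mu_d$ of the midpoint rule on a grid of width comparable to $H_*$. It has $Cn$ atoms and bounded variation. Since $H^2(\Omega)$ is an algebra, the Bramble–Hilbert lemma gives
$$\|y_d-\mu_d\|_*\le CH_*^2\le C\varepsilon.$$
Projections are nonexpansive, so using $y_0=G\mu_d$ changes the optimal control by at most $C\varepsilon$.

The tree is now adapted to the current iterate $\mu$. With $\hat\mu=\mu+|\mu_d|$, we declare $v$ a leaf as soon as
$$H_v\le H_*\quad\text{and}\quad(KH_v)^{4-N}\,\hat\mu\big(B(x_v,K^2H_v)\big)\le\rho .\tag{17}$$

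**LEMMA 8** *Let $\mu\ge0$ have bounded mass and at most $CK^{10}n\Lambda$ atoms. The tree defined by (17) has depth at most $L$ and at most $CK^{10}n$ leaves, and $\mathrm{osc}\le C\rho$. In $CK^{16}n\Lambda^C$ operations one can construct it and compute polynomials $w_v$ of bounded degree with $|w_v-w(\mu)|\le C\rho$ on $\omega_v$. These satisfy the hypotheses of Lemma 6.*

*Proof. The tree.* At level $L$ we have $H_L\le H_*$ and $KH_L\le\varepsilon^3$, so (17) holds. A level with $H_j>H_*$ has at most $Cn$ vertices. On any other level, each point lies in at most $CK^{2N}$ of the balls in (17). Since $H_*^4\le\rho$, the number of inner vertices of that level is at most
$$CK^{2N}(KH_*)^{4-N}/\rho\le CK^{4+N}n.$$
Multiplying by the number of children gives at most $CK^{4+2N}n\le CK^{10}n$ vertices. The masses in (17) are accumulated by distributing each atom to its $CK^{2N}$ balls per level and sorting. Finally, (17) gives $\mathrm{osc}\le\rho\sum m_v\le C\rho$.

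*The polynomials.* We have $w(\mu)=y_b+G\lambda$ with $\lambda=\mu-\mu_d$. Cubic interpolation on a scaled unisolvent set in $\omega_v$ approximates $y_b$ with error $CH_v^r\le C\rho$.

Let $p_t$ be the Neumann heat semigroup of the cube. Its kernel is the sum of Gaussians over the reflected images of the source. For $t\le1$ it is bounded by $Ct^{-N/2}e^{-|x-z|^2/(8t)}$. The spectral theorem gives
$$G\lambda=\int_0^\infty\frac{\sin(t/\sqrt\alpha)}{\sqrt\alpha}\,e^{-t}p_t\lambda\,dt,\qquad AG\lambda=\int_0^\infty\frac{\cos(t/\sqrt\alpha)}{\alpha}\,e^{-t}p_t\lambda\,dt .\tag{18}$$
For a leaf $v$, split the first integral at $t_v=(KH_v)^2$. By (17), the part with $t<t_v$ is bounded on $\omega_v$ by
$$C(KH_v)^{4-N}\hat\mu\big(B(x_v,K^2H_v)\big)+Ce^{-cK^2}\le C\rho.$$
The derivatives of order $L$ of the other part are bounded by $C(KH_v)^{-L}$. Its Taylor polynomial of degree $L-1$ at $x_v$ therefore has error $CK^{-L}\le C\rho$ on $\omega_v$.

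*Their computation.* It suffices to find the Taylor coefficients with error $e^{-C\Lambda}$. Truncate the integral at $t=C\Lambda$ and split it into dyadic intervals. On a complex neighbourhood of each interval, of comparable size, the integrand is analytic and bounded by $e^{C\Lambda}$. Gauss quadrature thus leaves $\Lambda^C$ values of $t$.

For each of these we use a fast Gauss transform (Greengard and Strain, 1991) in its simplest form. Take a grid of width $\sqrt t$. To the required accuracy, an atom and its images affect only $\Lambda^C$ cells. On each such cell, their Gaussians and the derivatives up to order $L$ are approximated by Taylor polynomials of degree $C\Lambda$. Add these polynomials cell by cell and evaluate at the points $x_v$. This costs $\Lambda^C$ per atom and per leaf, including sorting and the approximation of elementary functions. The moments required in Lemma 6 are obtained by direct summation.

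*Maximization.* Consider the question whether a polynomial of bounded degree exceeds a given number somewhere in the intersection of a ball and a box. By quantifier elimination, it is decided with a bounded number of operations (Basu, Pollack and Roy, 2006). Bisection, first in the value and then in the coordinates, finds an approximate maximizer at the cost required in Lemma 6. ∎

**THEOREM 4** *Let $\Omega=(0,1)^N$, $N=2,3$, $0<r\le4$ and $\gamma>0$. There is a deterministic algorithm which, for all data in $\mathcal C_r$ and $0<\varepsilon\le1/3$, computes a control $u$ that is feasible for* (P) *and satisfies $\|u-\bar u\|\le\varepsilon$. It needs at most*
$$C_\gamma\,\varepsilon^{-2N/r-\gamma}$$
*operations. The control is returned as a sum of piecewise polynomials.*

*Proof.* Again it suffices to reach the error $C\varepsilon$ for small $\varepsilon$. Perform $C\Lambda$ steps of the iteration of Lemma 7, each with the tree of Lemma 8. A step adds at most $CK^{10}n$ atoms, so Lemma 8 remains applicable. By Lemma 6, the total cost is $CK^{19}n\Lambda^C$. Since $K\le2\varepsilon^{-p/L}$, this has the asserted size if $L>19p/\gamma$.

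By (16), $AG(\mu_d-\mu)$ is within $C\varepsilon$ of $\bar u$. In the second integral of (18), the times $t<\varepsilon^4$ contribute at most $C\varepsilon^{4-N}\le C\varepsilon$ in $L^2(\Omega)$, because $\|p_t\lambda\|\le Ct^{-N/4}$. The procedure in the proof of Lemma 8 turns the remaining integral into a sum of piecewise polynomials, within the same cost. Subtracting a constant of size $C\varepsilon$ makes the control feasible. ∎

### 6.2. Lower bound

**THEOREM 5** *Let $\Omega$ satisfy Assumption 1 and let $0<r\le4$. Consider a deterministic algorithm that accesses the data through point values, possibly chosen adaptively. Suppose that it returns $u$ with $\|u-\bar u\|\le\varepsilon$ for all data in $\mathcal C_r$. If $\varepsilon$ is small, it uses at least $c\,\varepsilon^{-2N/r}$ values of $y_b$ for some input.*

*Proof.* Take $y_d=0$ and $y_b=-1/2$. The optimal state is $-1/2$, because every feasible $y$ satisfies
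$$(-\tfrac12,y+\tfrac12)_\alpha=-\frac{1+\alpha}2\int_\Omega(y+\tfrac12)\,dx\ge0.$$

Let $H$ be small and $l=H^{r/4}\ge H$. At least $cl^{-N}$ cubes $Q$ of a grid of width $l$ lie in $\Omega$. In each, let $Q'$ be a corner cube and $Q''$ the concentric cube, both of side $l/4$. The cube $Q'$ contains at least $c(l/H)^N$ balls of radius $H/8$ with disjoint interiors.

Suppose that the algorithm uses at most $c_1H^{-N}$ values on this input, with $c_1$ small. Then in at least half of the cubes, one of these balls has no sample point in its interior. In each such cube, subtract from $y_b$ a smooth nonnegative bump of height $c_2H^r=c_2l^4$ supported inside that ball. For small $c_2$ the new data belong to $\mathcal C_r$, and the algorithm returns the same control.

Let $y$ be the new optimal state and $e=-1/2-y\ge0$. We show that every modified cube satisfies
$$\|e\|_{H^2(Q)}\ge c\,l^{2+N/2}.\tag{19}$$

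If $e>0$ on $Q''$, the new multiplier vanishes there by Lemma 1. Hence
$$(e,\phi)_\alpha=-\frac{1+\alpha}2\int\phi\,dx$$
for smooth $\phi$ supported inside $Q''$. A scaled bump with $\int\phi=l^N$ and $\|\phi\|_{H^2}\le Cl^{N/2-2}$ gives (19).

Otherwise $e(x_0)=0$ for some $x_0\in Q''$. Choose an affine $P$ with
$$\|e-P\|_{L^\infty(Q)}\le\zeta:=Cl^{2-N/2}|e|_{H^2(Q)}.$$
The affine function $P+\zeta$ is nonnegative on $Q$ and at most $2\zeta$ at $x_0$. Since $x_0$ has distance at least $3l/8$ from $\partial Q$, we get $e\le P+\zeta\le C\zeta$ on $Q$. But $e\ge c_2l^4$ at the top of the bump, and (19) follows again.

Summing the squares in (19) gives $\|Ae\|\ge cl^2=cH^{r/2}$. Both optimal controls are within $\varepsilon$ of the common output, so $cH^{r/2}\le2\varepsilon$. The choice $H=C\varepsilon^{2/r}$ with large $C$ is a contradiction. ∎

## 7. Discussion of the complexity estimates

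### 7.1. The meaning of an optimal order

On the square and the cube, Theorems 4 and 5 determine the complexity exponent of (P) over $\mathcal C_r$. With a budget of $h^{-N}$ operations, every order of convergence below $r/2$ is attainable, and no order above $r/2$ is.

| Bound $y_b$ | Cost exponent, $N=2$ | Cost exponent, $N=3$ | Order |
|---|---|---|---|
| $W^{1,\infty}$ | $4$ | $6$ | $1/2$ |
| $W^{2,\infty}$ | $2$ | $3$ | $1$ |
| $W^{4,\infty}$ | $1$ | $3/2$ | $2$ |

For bounds in $W^{2,\infty}$, the planar order in Corollary 7 of Meyer (2008) thus cannot be improved, uniformly over the data, by any deterministic sampling method. For smoother bounds, the measure-valued multiplier does not prevent orders arbitrarily close to two, even when all the work is counted.

### 7.2. Limitations

The cube enters Theorem 4 only through the evaluation of the linear solution operator in (18). We have not proved that theorem for other domains. Theorems 3 and 5 hold on all convex polygons and polyhedra.

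Additional control constraints are not covered. They can destroy the strong convexity of the dual functional on which Lemma 7 rests.

Finally, these are asymptotic results in exact arithmetic. The constants grow rapidly as $\gamma\to0$, and the lattices in Lemma 4 are large. The algorithm has not been implemented, and we do not claim that it competes with active set methods at practical problem sizes.
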